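# The number of boxes in a quasiconvex relaxation

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many boxes are needed so that a given function on the unit cube of $\mathbb R^n$, $n\ge2$, has on each box a quasiconvex lower bound function with uniform error at most $\varepsilon$. For convex lower bound functions the worst-case order is $\varepsilon^{-n/2}$, however smooth the function is. We prove that for quasiconvex ones and Hölder smoothness $s>2$ it is exactly $\varepsilon^{-\max\{(n-1)/2,\;n/s\}}$. Thus quasiconvexity saves a full dimension if and only if $s\ge 2n/(n-1)$. This order is attained by a bisection method which uses gradients and sufficiently tight enclosures of the Hessian, and it cannot be improved by using arbitrary convex sets. We also determine the exact orders for polynomial bound functions of fixed degree, for generic individual functions, and for several functions on a common cover by convex sets.

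*AMS classification:* 90C26; 65G40; 41A25

*Keywords:* Global optimization; Quasiconvex function; Relaxation; Interval arithmetic; Bisection

## 1. Introduction

A real function $f$ on a convex set is *quasiconvex* if all sets $\{x:f(x)\le t\}$ are convex. A differentiable function is *pseudoconvex* if $f'(x)^{\mathrm T}(y-x)\ge0$ implies $f(y)\ge f(x)$. These properties retain much of what makes convexity useful in optimization. Quasiconvex inequalities define convex sets, and the stationary points of a pseudoconvex function are global minimum points.

Jansson [8] therefore proposed to relax nonconvex problems by quasiconvex lower bound functions, and constructed such functions with interval arithmetic. In his examples, special structure makes it possible to bisect only a few coordinates. This raises the question whether anything is gained without such structure: *does a general smooth function need fewer boxes with quasiconvex bound functions than with convex ones, and how many fewer?*

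The convex case is well understood. The $\alpha$BB underestimators of Maranas and Floudas [12], see also [1], have an error which is quadratic in the width of the box. Hence $O(\varepsilon^{-n/2})$ boxes give the uniform accuracy $\varepsilon$. Bompadre and Mitsos [3] showed that pairs of convex and concave estimators of a nonlinear smooth function cannot have a higher pointwise order. For computable lower bounds on the number of linear pieces see [6].

Generalized convexity was used by Khajavirad et al. [10] to tighten convex relaxations, and Hladík [7] gave interval tests for pseudoconvexity on a box. Park and Kim [14] obtained rates for approximating functions which are themselves quasiconvex. Closest in spirit to our question is the work of Davydov et al. [4]. They improve the order of piecewise constant approximation by cutting adaptively chosen dyadic cubes into thin slices. We use the same two-stage scheme, but our pieces are long in one direction which crosses the level sets. We know of no earlier bound below $\varepsilon^{-n/2}$ for quasiconvex lower bound functions of general smooth functions.

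Our *main result* is that the worst-case number of boxes for smoothness $s>2$ has the exact order $\varepsilon^{-q}$, where

$$q=\max\Big\{\frac{n-1}{2},\ \frac ns\Big\}.\tag{1}$$

No logarithmic factor occurs, even when the two terms are equal. Together with our result on polynomial bound functions, this gives the following worst-case exponents.

| Lower bound functions | Smoothness | Exponent |
|---|---|---|
| convex (classical) | $s>2$ | $n/2$ |
| quasiconvex quadratics, the class used in [8, Section 5] | $s\ge3$ | $n/2-1/6$ |
| quasiconvex polynomials of degree at most $k$, $k\ge2$ | $s\ge k+1$ | $(n-1)/2+1/(k+1)$ |
| quasiconvex or pseudoconvex | $s\ge 2n/(n-1)$ | $(n-1)/2$ |

All results concern uniform accuracy on the whole cube in fixed dimension. A branch and bound run which discards boxes may need fewer of them.

Section 2 fixes the notations. In Section 3 we construct pseudoconvex lower bound functions whose error involves only $n-1$ widths. Section 4 contains the bisection method and its analysis, and Section 5 the matching lower bounds. Generic functions are treated in Section 6 and systems of functions in Section 7. Section 8 contains some conclusions.

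## 2. Notations

Let $n\ge2$, $X=[0,1]^n$, $0<\varepsilon\le1$, and

$$p:=(n-1)/2 .$$

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the induced norm of matrices and multilinear forms. A *box* is an interval vector $[\underline x,\overline x]$. The *dyadic cubes* arise from $X$ by repeatedly halving all coordinates. The letters $c,C$ denote positive constants which are independent of $\varepsilon$ and may change from line to line.

Let $s=k+\gamma$ with an integer $k\ge2$ and $0<\gamma\le1$. The class $\mathcal F^s$ consists of all $f\in C^k(\mathbb R^n)$ with

$$\|f^{(j)}(x)\|\le1\quad(2\le j\le k),\qquad \|f^{(k)}(x)-f^{(k)}(y)\|\le|x-y|^\gamma .$$

No bound on $f$ or $f'$ is imposed. By using a cutoff function, we see that every function of this smoothness near $X$ agrees on $X$ with a multiple of a member of $\mathcal F^s$. For $s>4$ we have $\mathcal F^s\subseteq\mathcal F^4$.

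An *$\varepsilon$-lower bound function* of $f$ on a set $B$ is a function $\underline f$ with $f-\varepsilon\le\underline f\le f$ on $B$. Upper bound functions are defined analogously. A compact convex set $B\subseteq X$ is *admissible* for $f$ if it carries a quasiconvex $\varepsilon$-lower bound function. In this case

$$f(x)\le\max\{f(x^1),f(x^2)\}+\varepsilon\tag{2}$$

whenever $x$ lies on a segment with endpoints $x^1,x^2\in B$.

By $N(f,\varepsilon)$ we denote the least number of admissible boxes which cover $X$. The corresponding number for arbitrary admissible sets is $N^*(f,\varepsilon)\le N(f,\varepsilon)$.

## 3. Pseudoconvex lower bound functions on thin boxes

We use the following classical criterion (cf. [2]).

**Lemma 3.1.** *Let $L$ be twice continuously differentiable on a convex set $B$. Suppose that $u^{\mathrm T}L''(x)u>0$ whenever $x\in B$, $u\ne0$ and $L'(x)^{\mathrm T}u=0$. Then $L$ is quasiconvex and pseudoconvex on $B$.*

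**Proof.** Let $\varphi(t)=L(x+t(y-x))$ for $0\le t\le1$, where $x\ne y$. Each stationary point of $\varphi$ is a strict local minimum point. Hence $\varphi$ attains its maximum only at endpoints. If $\varphi'(0)\ge0$, then $0$ is not a maximum point, so $\varphi(1)>\varphi(0)$. □

The next theorem says that one coordinate may be left out of the $\alpha$BB perturbation.

**Theorem 3.1.** *Let $f$ be twice continuously differentiable on a cube $Q$ with centre $z$ and diameter $\delta$, and let $f'(z)\ne0$. Put $\nu=f'(z)/|f'(z)|$ and $P=I-\nu\nu^{\mathrm T}$, and choose $j$ such that $|\nu_j|$ is maximal. Suppose that $0<T\le M$ and*

$$\|f''(x)\|\le M,\quad \|Pf''(x)\|\le T\quad(x\in Q),\qquad |f'(z)|\ge20n^2\delta M .$$

*Then for every box $B=[\underline x,\overline x]\subseteq Q$ the function*

$$L(x):=f(x)+4nT\sum_{i\ne j}(x_i-\underline x_i)(x_i-\overline x_i)\tag{3}$$

*is pseudoconvex on $B$ and satisfies there*

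$$0\le f(x)-L(x)\le nT\sum_{i\ne j}(\overline x_i-\underline x_i)^2 .\tag{4}$$

**Proof.** Inequality (4) is immediate. On $B$, the gradient of $L-f$ has length at most $4nT\delta$. Since $Pf'(z)=0$, it follows that

$$|PL'(x)|\le5nT\delta,\qquad \nu^{\mathrm T}L'(x)\ge|f'(z)|-5nM\delta\ge10n^2\delta M .$$

Let $|u|=1$ and $L'(x)^{\mathrm T}u=0$. Then $|\nu^{\mathrm T}u|\le T/(2nM)$, and therefore

$$u^{\mathrm T}f''(x)u=u^{\mathrm T}Pf''(x)u+(\nu^{\mathrm T}u)\,\nu^{\mathrm T}f''(x)u>-2T .$$

Write the $j$th unit vector as $e_j=u_ju+w$. Then $|w|^2=\sum_{i\ne j}u_i^2$ and

$$n^{-1/2}\le|\nu_j|\le|\nu^{\mathrm T}u|+|w|\le\frac1{2n}+|w| .$$

Hence $|w|^2\ge1/(4n)$, and $u^{\mathrm T}L''(x)u>-2T+8nT|w|^2\ge0$. Now Lemma 3.1 applies. □

Applied to $-f$, the theorem gives a pseudoconcave upper bound function on the same box.

**Example 3.1.** Let $f(x)=-x_1^2-x_2^2$ on $[0,1]\times[1,2]$. On a strip $[a,a+h]\times[1,2]$ with $h\le1/4$ consider

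$$L(x)=f(x)+3(x_1-a)(x_1-a-h)=:\varphi(x_1)-x_2^2 .$$

Here $\varphi''=4$ and $|\varphi'|\le11/4$. The vectors orthogonal to $L'$ are the multiples of $u=(2x_2,\varphi')$, and $u^{\mathrm T}L''u=16x_2^2-2\varphi'^2>0$. So $L$ is pseudoconvex with error $3h^2/4$. For $\varepsilon=10^{-6}$, 867 strips suffice.

A convex lower bound function on a box of diameter $\delta$ has error at least $\delta^2/4$. The box must therefore have area at most $2\varepsilon$, and at least 500 000 boxes are needed.

## 4. A bisection method

Theorem 3.1 fails near stationary points, and these may be degenerate or fill hypersurfaces. We now show that this difficulty can be controlled uniformly on $\mathcal F^s$.

Let $2<s\le4$ and $f\in\mathcal F^s$. For each dyadic cube $Q$ with centre $z$ and side $r$, we assume that a number $\omega(Q)$ is available with

$$\max_{x\in Q}\|f''(x)-f''(z)\|\le\omega(Q)\le
\begin{cases}Ar^{s-2}&\text{if } s\le3,\\ A\,(r\|f'''(z)\|+r^{s-2})&\text{if } s>3,\end{cases}\tag{5}$$

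where $A\ge n$ is fixed. The maximum on the left is always such a number. For $s=3$, one may obtain $\omega(Q)$ from any interval enclosure of the Hessian whose width is $O(r)$.

The method starts with $Q=X$. For a cube $Q$ with centre $z$ and diameter $\delta$, put $M=M(Q):=\|f''(z)\|+\omega(Q)$ and execute the first applicable step.

(I) *Flat cube.* If $\delta^2M\le\varepsilon$, output $Q$ with the affine function $f(z)+f'(z)^{\mathrm T}(x-z)-\varepsilon/2$.

(II) *Regular cube.* If $|f'(z)|\ge20n^2\delta M$, take $P$ and $j$ from Theorem 3.1 and put
$$T:=\max\{\|Pf''(z)\|+\omega(Q),\ \varepsilon/\delta^2\}\le M .$$
Let $l$ be the least integer with $nT\delta^24^{-l}\le\varepsilon$. Divide each coordinate $i\ne j$ into $2^l$ equal parts, and output the resulting boxes with the functions (3).

(III) *Split cube.* Halve all coordinates and process the $2^n$ subcubes.

**Theorem 4.1.** *Let $2<s\le4$ and $f\in\mathcal F^s$, and assume (5). Then the method partitions $X$ into at most $C\varepsilon^{-q}$ boxes, where $q$ is given by (1) and $C$ depends only on $n,s,A$. Each box carries a pseudoconvex $\varepsilon$-lower bound function and a pseudoconcave $\varepsilon$-upper bound function.*

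The method terminates because $M(Q)$ is bounded. The last assertion follows from Taylor's formula and Theorem 3.1, since $f$ and $-f$ give the same partition. It remains to count the boxes.

Let $W(Q)$ be the number of boxes produced from $Q$. For a regular cube,

$$W(Q)=4^{lp}\le(4nT\delta^2/\varepsilon)^p .\tag{6}$$

In particular, every cube of side $r$ which is not split satisfies

$$W(Q)\le C\big(1+(r^2M(Q)/\varepsilon)^p\big).\tag{7}$$

Put $K=100n^3$, and let $\Lambda>0$ and $0<\gamma\le1$. We call a dyadic cube with centre $z$ and side $r$ a *$(\Lambda,\gamma)$-cube* if

- $\|f''(x)-f''(y)\|\le\Lambda|x-y|^\gamma$ on the ball of radius $Kr$ about $z$, and
- $\omega(Q')\le\Lambda\rho^\gamma$ for each dyadic subcube $Q'$ of side $\rho\le r$.

Dyadic subcubes inherit this property. The first lemma treats cubes on which the Hessian is nearly constant, though possibly singular.

**Lemma 4.1.** *Let $Q$ be a $(\Lambda,\gamma)$-cube with centre $z$ and side $r$, and suppose that*

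$$\mu:=\|f''(z)\|\ge2K\Lambda r^\gamma .\tag{8}$$

*Then $W(Q)\le C(1+(\mu r^2/\varepsilon)^p)$ for every $\varepsilon>0$, where $C$ depends only on $n$ and $\gamma$.*

**Proof.** The method is unchanged if $f$, $\omega$, $\varepsilon$ are replaced by $\pm f(z+rx)/(\mu r^2)$, $\omega/\mu$, $\varepsilon/(\mu r^2)$. So let $z=0$ and $r=\mu=1$. Then $\|f''(x)-f''(0)\|\le1/2$ for $|x|\le K$, and $1/2\le M(Q')\le2$ for all dyadic subcubes $Q'$. By (7) we may assume that $Q$ is split. Hence $|f'(0)|\le40n^{5/2}$.

*Step 1: a hypersurface near all processed cubes.* Choose orthonormal coordinates $(y,t)\in\mathbb R^{n-1}\times\mathbb R$ and the sign of $f$ such that $f_{tt}(0)=1$. The projection of $Q$ to the $y$-space lies in $D=[-\sqrt n,\sqrt n]^{n-1}$. We have $f_{tt}\ge1/2$ on $D\times[-90n^3,90n^3]$, and $|f_t(y,0)|\le42n^3$ on $D$. Thus for each $y\in D$ this set contains exactly one point $\xi(y)=(y,\tau(y))$ with $f_t(\xi(y))=0$. The function $\tau$ is continuously differentiable with $|\tau'|\le3$.

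Put $v(y)=f_y(\xi(y))$. Then $|f'(\xi(y))|=|v(y)|$, and the Jacobian of $v$ is the Schur complement

$$S(y)=\big(f_{yy}-f_{yt}f_{yt}^{\mathrm T}/f_{tt}\big)(\xi(y)).$$

It satisfies $\|S(y)\|\le C$ and $\|S(y)-S(\tilde y)\|\le C|y-\tilde y|^\gamma$. Moreover,

$$f''(\xi(y))=aa^{\mathrm T}+\begin{pmatrix}S(y)&0\\0&0\end{pmatrix},\qquad a=\frac1{\sqrt{f_{tt}}}\binom{f_{yt}}{f_{tt}},\quad |a|\le C .\tag{9}$$

Let $Q'\subseteq Q$ be a processed cube of side $\rho$. Either $Q'=Q$ or its parent was split, so $|f'|\le C\rho$ on $Q'$. For $(y,t)\in Q'$ this gives $|t-\tau(y)|\le C\rho$. Hence $Q'$ lies within distance $C\rho$ of $\xi(y)$, and its projection lies in

$$D_\rho:=\{y\in D:|v(y)|\le C_0\rho\}$$

for a fixed $C_0$. It follows that each $y$ belongs to the projections of at most $C$ processed cubes of side $\rho$. Each projection has measure at least $c\rho^{n-1}$, so there are at most $C\rho^{1-n}$ such cubes. Since flat cubes are not split, $\rho\ge c\sqrt\varepsilon$. Therefore at most $C\varepsilon^{-p}$ cubes are processed.

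*Step 2: the cost of a regular cube.* Let $Q'$ be regular, with centre $z'$ and side $\rho$. For any $y$ in its projection put

$$\theta_\rho(y)=|v(y)|/\rho+\|S(y)\|+\rho^\gamma .$$

Expanding $f'$ at $\xi(y)$ and using (9), we find that $f'(z')$ has distance at most $C\rho\,\theta_\rho(y)$ from the line $\mathbb Ra$. Regularity gives $|f'(z')|\ge\rho$. So the sine of the angle between $a$ and $f'(z')$ is at most $C\theta_\rho(y)$, and hence $|Pa|\le C\theta_\rho(y)$. Using (9) again, we obtain

$$\|Pf''(z')\|+\omega(Q')\le C\theta_\rho(y).$$

By (6), $W(Q')\le C+C\varepsilon^{-p}\rho^{n-1}\theta_\rho(y)^p$. We average over the projection of $Q'$ and add up. Step 1 yields

$$W(Q)\le C\varepsilon^{-p}\Big(1+\sum_{\rho=1,\frac12,\frac14,\dots}\ \int_{D_\rho}\theta_\rho(y)^p\,dy\Big).\tag{10}$$

*Step 3: the sum in (10) is bounded.* We may treat the three terms of $\theta_\rho$ separately. The term $\rho^\gamma$ gives a geometric series. For fixed $y$, the sum of $(|v(y)|/\rho)^p$ over the dyadic $\rho\ge|v(y)|/C_0$ is geometric and at most $C$.

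For the remaining term put $\lambda=\rho^{\gamma/4}$. Divide $D$ into equal cubes whose side is comparable to $\rho^{1/4}$, and so small that each entry of $S$ varies by at most $\lambda/(2n)$ on each of them. Suppose that $\|S\|>\lambda$ somewhere in such a cube. Then some entry $\partial v_i/\partial y_k$ has constant sign and modulus at least $\lambda/(2n)$ on the whole cube. Within this cube, each line in direction $y_k$ meets $D_\rho$ in a set of length at most $C\rho/\lambda$. So $D_\rho$ occupies at most the fraction $C\rho^{3/4}/\lambda\le C\rho^{1/2}$ of the cube. Consequently

$$\int_{D_\rho}\|S(y)\|^p\,dy\le C\big(\rho^{\gamma p/4}+\rho^{1/2}\big),$$

which is summable. □

The projector $P$ is essential here. With $M$ in place of $T$, this argument would lose a factor $\log(1/\varepsilon)$.

The next lemma and the proof of the theorem use a stopping argument of the kind employed by Fefferman and Phong [5]. A cube is subdivided until some derivative is large relative to its size.

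**Lemma 4.2.** *Let $Q$ be a $(\Lambda,\gamma)$-cube which is split and violates (8). Then $Q$ has a partition into processed cubes $Q'$ such that, with $\rho$ denoting the side of $Q'$,*

$$\varepsilon\le C\Lambda\rho^{2+\gamma},\qquad \max_{Q'}|f'|\le C\Lambda\rho^{1+\gamma},\qquad W(Q')\le C(\Lambda\rho^{2+\gamma}/\varepsilon)^p .$$

**Proof.** Follow the method from $Q$, and stop at each cube which is not split or which satisfies (8) for its own centre and side. The parent $\hat Q$ of a stopping cube $Q'$ violates (8), so $M(\hat Q)\le C\Lambda\rho^\gamma$. It is neither flat nor regular, which gives the first two inequalities. Moreover $M(Q')\le M(\hat Q)+\Lambda\rho^\gamma$. The third inequality now follows from (7) or Lemma 4.1, together with the first one. □

**Proof of Theorem 4.1.** By (7) we may assume that $X$ is split. We claim that $X$ has a partition into processed cubes $Q$ whose sides $R$ satisfy

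$$\varepsilon\le CR^s,\qquad W(Q)\le C(R^s/\varepsilon)^p .\tag{11}$$

This proves the theorem. Indeed, $q\ge p$ and $sq\ge n$ give

$$W(Q)\le C(R^s/\varepsilon)^q\le C\varepsilon^{-q}R^n,$$

and the volumes $R^n$ add up to 1.

If $s\le3$, then $X$ is an $(A,s-2)$-cube which violates (8), and (11) follows from Lemma 4.2.

Let $3<s\le4$. Put $C_1=19n+K$ and $C_2=A(C_1+1)$. Follow the method from $X$, and stop at each cube which is not split or whose centre $z$ and side $R$ satisfy

$$\text{(i)}\ \ \|f'''(z)\|\ge9nR^{s-3}\qquad\text{or}\qquad\text{(ii)}\ \ \|f''(z)\|\ge2KC_2R^{s-2}.$$

We do not stop at $X$. Let $Q$ be a stopping cube. Its parent violates (i), so $\|f'''\|\le C_1R^{s-3}$ on the ball of radius $KR$ about $z$. By (5), $Q$ is a $(\Lambda,1)$-cube with $\Lambda=C_2R^{s-3}$, and (ii) is condition (8) for $Q$. The parent also violates (ii) and is not flat. Hence $M(Q)\le CR^{s-2}$ and $\varepsilon\le CR^s$. If $Q$ is not split or satisfies (ii), then (11) follows from (7) or Lemma 4.1.

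Otherwise Lemma 4.2 applies to $Q$, and (i) holds. By polarization there is a unit vector $e$ with $|f'''(z)[e,e,e]|\ge\frac29\|f'''(z)\|$. Therefore

$$|f'''(x)[e,e,e]|\ge R^{s-3}=\Lambda/C_2\qquad(x\in Q).$$

This bounds from below the second derivative of $e^{\mathrm T}f'$ on each segment in $Q$ parallel to $e$. The part of the segment where $|e^{\mathrm T}f'|\le C\Lambda\rho^2$ thus has length at most $C\rho$. To see this, note that a set of length $\ell$ contains three points at mutual distances at least $\ell/3$, and take the second divided difference.

It follows that the cubes of side $\rho$ in Lemma 4.2 have total volume at most $C\rho R^{n-1}$. Their number is at most $C(R/\rho)^{2p}$. Summation over the dyadic $\rho\le R$ gives

$$W(Q)\le C\sum_\rho(R/\rho)^{2p}(\Lambda\rho^3/\varepsilon)^p\le C(\Lambda R^3/\varepsilon)^p ,$$

which is (11). □

For $n\ge3$ the exponent $p$ is reached already at $s=3$, so Hessian enclosures of width $O(r)$ are sufficient.

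The partition does not depend on a feasible set. Let $F\subseteq X$ be nonempty, compact and convex, and minimize each lower bound function over the part of $F$ in its box. The smallest value $\underline f^*$ of these pseudoconvex problems satisfies $\underline f^*\le\min_Ff\le\underline f^*+\varepsilon$.

## 5. Lower bounds for the number of boxes

We now show that no other choice of quasiconvex functions and convex sets gives a better order.

**Theorem 5.1.**

(a) *Let $f\in C^2(X)$ have a negative definite Hessian at some point. Then $N^*(f,\varepsilon)\ge c\varepsilon^{-p}$. If the lower bound functions are required to be convex, at least $c\varepsilon^{-n/2}$ sets are needed.*

(b) *For every $s>2$ there are constants depending only on $n$ and $s$ such that*

$$c\varepsilon^{-q}\le\sup_{f\in\mathcal F^s}N^*(f,\varepsilon)\le\sup_{f\in\mathcal F^s}N(f,\varepsilon)\le C\varepsilon^{-q}.$$

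**Proof.** (a) Choose a cube $U\subseteq X$ on which all eigenvalues of $f''$ are at most $-2\lambda<0$. Let $B$ be admissible, and let $B\cap U$ have positive volume. By John's theorem [9], $B\cap U$ contains an ellipsoid whose dilation by the factor $n$ about its centre contains $B\cap U$. Let $x$ be the centre and $a_1\ge\dots\ge a_n$ the semiaxes.

The plane of the two longest axes contains a vector $u$ with $|u|=a_2$ and $f'(x)^{\mathrm T}u=0$. Then $x\pm u\in B\cap U$ and $f(x\pm u)\le f(x)-\lambda a_2^2$. By (2), $\lambda a_2^2\le\varepsilon$. Hence

$$\operatorname{vol}(B\cap U)\le C\varepsilon^p\operatorname{diam}B,\tag{12}$$

which proves the first assertion. A convex lower bound function gives $f(x)\le\frac12(f(x+u)+f(x-u))+\varepsilon$. Taking $u$ along the longest axis, we obtain $\lambda a_1^2\le\varepsilon$, and the volume is at most $C\varepsilon^{n/2}$.

(b) The upper bound is Theorem 4.1, since $q=p$ for $s\ge4$. Part (a) with $f=-|x|^2/2$ gives the lower bound $c\varepsilon^{-p}$.

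For the bound $c\varepsilon^{-n/s}$ we use the standard bump construction (cf. [13]), and we may assume that $\varepsilon$ is small. Let $\psi$ be smooth, with $\psi(0)=1$ and $\psi(x)=0$ for $|x|\ge1/2$. If $\rho=C\varepsilon^{1/s}\le1$ with $C$ sufficiently large, then

$$f(x)=-2\varepsilon\sum_{k\in\mathbb Z^n}\psi(x/\rho-k)$$

belongs to $\mathcal F^s$. It equals $-2\varepsilon$ on $\rho\mathbb Z^n$. On a segment joining two points of this grid, it vanishes at distance $\rho/2$ from an endpoint. By (2), an admissible set contains at most one grid point, whereas $X$ contains at least $\rho^{-n}$ of them. □

The functions (3) contain $f$ itself. If only polynomials are allowed, a part of the saving remains.

**Theorem 5.2.** *Let $k\ge2$ and $f\in\mathcal F^{k+1}$. Then $X$ can be partitioned into at most $C\varepsilon^{-p-1/(k+1)}$ boxes, each carrying a pseudoconvex $\varepsilon$-lower bound function which is a polynomial of degree at most $k$. Here $C$ depends only on $n$ and $k$.*

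*For $f(x)=-\sum_i\exp(x_i)$, every cover by boxes with quasiconvex polynomial $\varepsilon$-lower bound functions of degree at most $k$ has at least $c\varepsilon^{-p-1/(k+1)}$ members.*

**Proof.** Divide $X$ into cubes $z+\rho X$, with $\rho$ comparable to $\varepsilon^{1/(k+1)}$, on which $f$ differs from its Taylor polynomial $\pi$ of degree $k$ at $z$ by at most $\varepsilon/4$. The polynomial $\rho^{-2}\pi(z+\rho x)$ has bounded coefficients in the degrees $2,\dots,k$. On $X$ it is therefore a bounded multiple of a member of $\mathcal F^4$.

Theorem 4.1 partitions each cube into at most $C(\rho^2/\varepsilon)^p$ boxes with pseudoconvex $(\varepsilon/2)$-lower bound functions of $\pi$. These are polynomials of degree at most $k$, and we subtract $\varepsilon/4$ from them. The total number of boxes is at most $C\rho^{-1}\varepsilon^{-p}$.

For the lower bound, let a box $B$ of the cover have an edge of length $\ell$. Along this edge, the difference of order $k+1$ of $f-\underline f$ with step $\ell/(k+1)$ has modulus at least $(\ell/(k+1))^{k+1}$ and at most $2^{k+1}\varepsilon$. So $\operatorname{diam}B\le C\varepsilon^{1/(k+1)}$, and (12) with $U=X$ completes the proof. □

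## 6. The coordinates which must be bisected

The algorithm in [8] bisects only the coordinates in a set $J$, which is chosen for the relaxation at hand. We show that, for a generic function, a local version of this set determines the exact order of $N(f,\varepsilon)$.

Let $g\ne0$, and let $H$ be symmetric. We call $J\subseteq\{1,\dots,n\}$ *sufficient* for $(g,H)$ if $u^{\mathrm T}Hu>0$ for all $u\ne0$ with

$$g^{\mathrm T}u=0,\qquad u_i=0\quad(i\in J).\tag{13}$$

Supersets of sufficient sets are sufficient. Let $\kappa(g,H)\le n-1$ be the least size of a sufficient set. For $f\in C^2(X)$ define

$$Z(f)=\{(g,f''(x)):x\in X,\ |g|=1,\ f'(x)=|f'(x)|\,g\},\qquad \kappa(f)=\max_{Z(f)}\kappa(g,H).$$

At a stationary point all directions $g$ are admitted. The set $Z(f)$ is compact, and sufficiency is an open condition in $(g,H)$. Hence $\kappa(\tilde f)\le\kappa(f)$ for all $\tilde f$ close to $f$ in $C^2(X)$.

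**Theorem 6.1.**

(a) *If the Hessian of $f\in C^2(X)$ is nonsingular at all stationary points, then $N(f,\varepsilon)\le C\varepsilon^{-\kappa(f)/2}$.*

(b) *For all $f$ in an open and dense subset of $C^2(X)$,*

$$c\varepsilon^{-\kappa(f)/2}\le N(f,\varepsilon)\le C\varepsilon^{-\kappa(f)/2}.$$

*The constants depend on $f$.*

**Proof.** Write $k=\kappa(f)$.

(a) There are $\alpha,\eta>0$ such that each $(g,H)\in Z(f)$ has a set $J$ of size $k$ with

$$u^{\mathrm T}Hu+2\alpha\sum_{i\in J}u_i^2\ge\eta\qquad\text{whenever } |u|=1,\ |g^{\mathrm T}u|\le\eta .\tag{14}$$

For a single pair and a sufficient $J$, this follows by contradiction, letting $\alpha\to\infty$ and $\eta\to0$. With $\eta$ halved, (14) persists for neighbouring pairs. Compactness gives uniform constants.

Let a cube with centre $z$ have diameter $\delta\le c_0\min\{1,|f'(z)|\}$, and take $J$ for the pair $(f'(z)/|f'(z)|,f''(z))$. On a subbox consider

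$$L(x)=f(x)+\alpha\sum_{i\in J}(x_i-\underline x_i)(x_i-\overline x_i).$$

If $c_0$ is small, then $|L'(x)-f'(z)|\le\eta|f'(z)|$ and $\|f''(x)-f''(z)\|<\eta$. By (14) and Lemma 3.1, $L$ is pseudoconvex. Bisecting only the coordinates in $J$, we divide the cube into at most $C(1+\delta/\sqrt\varepsilon)^k$ admissible boxes.

Now split $X$ until each cube is of this kind or satisfies $\delta^2\max_X\|f''\|\le\varepsilon$. Cubes of the latter kind carry affine $\varepsilon$-lower bound functions. There are finitely many stationary points. Near each of them $|f'|$ is comparable to the distance from it, and elsewhere $|f'|\ge c$. So only a bounded number of cubes of each size occurs, and always $\delta\ge c\sqrt\varepsilon$.

For $k\ge1$, summation over the dyadic sizes gives $C\varepsilon^{-k/2}$. For $k=0$, the Hessian is positive definite at the stationary points. Then $f$ is convex near them, and the splitting can be stopped at a fixed depth.

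(b) For $k\ge1$, call $(g,H)$ *$k$-obstructed* if for each $J$ of size $k-1$ some $u$ satisfies (13) and $u^{\mathrm T}Hu<0$. If $g$ has a nonzero component outside $J$, such a vector can be continued continuously under small changes of $(g,H)$.

Let $\mathcal G$ consist of the functions in (a) for which either $\kappa(f)=0$, or there is a point $x^0$ such that $f'(x^0)$ has no zero component and $(f'(x^0),f''(x^0))$ is $\kappa(f)$-obstructed. The hypothesis of (a) and the obstruction persist under small perturbations, while $\kappa$ cannot increase. So $\mathcal G$ is open.

Let $f\in\mathcal G$ and $k\ge1$. There are a cube $U\subseteq X$ and $\lambda>0$ with the following property. For each $x\in U$ and each $J$ of size $k-1$, some unit vector $u$ satisfies (13) with $g=f'(x)$, and $u^{\mathrm T}f''u\le-2\lambda$ throughout $U$.

For an admissible box $B$ meeting $U$, let $x$ be the centre of $B\cap U$. Let $J$ index the $k-1$ shortest sides of $B\cap U$, and let $2t$ be the length of the next one. Then $x\pm tu\in B\cap U$, and (2) gives $\lambda t^2\le\varepsilon$. Hence $\operatorname{vol}(B\cap U)\le C\varepsilon^{k/2}$, which proves the lower bound.

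It remains to show that $\mathcal G$ is dense. By Sard's theorem, adding a suitable small linear function makes all stationary points nondegenerate. So let $f$ be as in (a), and let $k\ge1$ be attained at $(g,f''(x^0))$. For small $\beta>0$ put $H=f''(x^0)-\beta I$. Then $(g,H)$ is $k$-obstructed.

This remains true if a component $g_i=0$ is replaced by a sufficiently small nonzero number. Only those $J$ need attention which contain the support of $g$ but not $i$. For such a $J$ choose $j$ with $g_j\ne0$, and take the vector $u$ belonging to $(J\setminus\{j\})\cup\{i\}$. Then $0=g^{\mathrm T}u=g_ju_j$. So $u$ vanishes on $J\cup\{i\}$ and serves for $J$ after the change.

Repeating this, we find $\tilde g$ arbitrarily close to $g$, without zero components, such that $(\tilde g,H)$ is $k$-obstructed. Add to $f$ a small quadratic function which makes the gradient at $x^0$ equal to $(|f'(x^0)|+\beta)\tilde g$ and the Hessian equal to $H$. The result belongs to $\mathcal G$. □

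**Example 6.1.** For individual functions the saving can exceed one dimension. Let $f(x)=\frac12|x|^2-(1+\sum_ix_i)^2$. Its gradient does not vanish on $X$. If $f'(x)^{\mathrm T}u=0$, then $|\sum_iu_i|\le|u|/2$, so $u^{\mathrm T}f''u\ge|u|^2/2$. Thus $\kappa=0$ for $f$ and all functions near it, and $N$ stays bounded as $\varepsilon\to0$. The diagonal entries of their Hessians are negative, so convex lower bound functions require at least $c\varepsilon^{-n/2}$ boxes.

## 7. Relaxations of several functions

In a constrained problem, the objective and all constraints must be bounded on the same sets. Let $N^*(f_1,\dots,f_m,\varepsilon)$ be the least size of a cover of $X$ by convex sets which are admissible for all $f_i$. For polynomials, a full dimension is still saved if the boxes may be rotated. On Hölder classes the exponent changes when a second function is added, and then stays the same.

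**Theorem 7.1.**

(a) *Let $f_1,\dots,f_m$ be polynomials of degree at most $d$ with $\|f_i''\|\le1$ on $X$. Then $N^*(f_1,\dots,f_m,\varepsilon)\le C\varepsilon^{-p}$, where $C$ depends only on $n,m,d$. The sets can be taken as intersections of rotated boxes with $X$.*

(b) *For $m\ge2$ and $s>2$, the supremum of $N^*(f_1,\dots,f_m,\varepsilon)$ over $f_1,\dots,f_m\in\mathcal F^s$ lies between $c\varepsilon^{-p-1/s}$ and $C\varepsilon^{-p-1/s}$.*

**Proof.** (a) There is $M=M(n,d)\ge1$ such that $\|f_i''\|\le M$ within distance 1 of $X$. Let $E$ be a set of $m(n-1)+1$ unit vectors, any $n$ of which are linearly independent. A nonzero vector is orthogonal to at most $n-1$ of them. By compactness there is $0<b\le1/4$ such that, for any vectors $g_1,\dots,g_m$, some $e\in E$ satisfies $|e^{\mathrm T}g_i|\ge4b|g_i|$ for all $i$. Put

$$\alpha=M/b^2,\qquad\Gamma=2(M+\alpha)/b,\qquad h^2=\varepsilon/(2\Gamma+2M).$$

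For $g\ne0$ and $\beta>0$, the triangle inequality gives

$$|e^{\mathrm T}g|\ge\beta|g|,\quad|\tilde g-g|\le\beta|g|/4\quad\Longrightarrow\quad|e^{\mathrm T}\tilde g|>\beta|\tilde g|/2 .\tag{15}$$

For each $e\in E$ take orthonormal coordinates $(y,t)$ with the $t$-axis along $e$, and tile the $y$-space by cubes $Y$ of diameter $h$. At most $Ch^{1-n}$ columns $Y\times\mathbb R$ meet $X$. For such a column let $y^0$ be the centre of $Y$, and put $g_i(t)=f_i'(y^0,t)$. Cut the $t$-axis at the zeros of those among the polynomials

$$e^{\mathrm T}g_i,\qquad|g_i|^2-\Gamma^2h^2,\qquad(e^{\mathrm T}g_i)^2-4b^2|g_i|^2$$

which do not vanish identically. This gives at most $C$ closed intervals. We keep an interval $\Delta$ if, for each $i$, one of the following conditions holds on all of $\Delta$:

$$\text{(i)}\ \ |g_i|\le\Gamma h,\qquad\qquad\text{(ii)}\ \ |g_i|\ge\Gamma h\ \text{ and }\ |e^{\mathrm T}g_i|\ge2b|g_i| .$$

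The sets $X\cap(Y\times\Delta)$ cover $X$. Indeed, given $x\in X$, choose $e$ for the vectors $f_i'(x)$, and choose a column containing $x=(y,t)$. If $|g_i(t)|\ge\Gamma h$, then $|g_i(t)-f_i'(x)|\le Mh\le b|f_i'(x)|$. By (15), each $i$ therefore satisfies $|g_i(t)|<\Gamma h$ or $|e^{\mathrm T}g_i(t)|>2b|g_i(t)|$. The polynomials do not change sign on our intervals, so every interval containing $t$ is kept.

These sets are admissible. In case (i), $|f_i(y,t)-f_i(y^0,t)|\le(\Gamma+M)h^2=\varepsilon/2$, and $f_i(y^0,t)$ is monotone on $\Delta$. So $f_i(y^0,t)-\varepsilon/2$ is a quasiconvex $\varepsilon$-lower bound function.

In case (ii) write $Y=[\underline y,\overline y]$ and take

$$L=f_i+\alpha\sum_k(y_k-\underline y_k)(y_k-\overline y_k),$$

whose error is at most $\alpha h^2\le\varepsilon$. We have $|L'-g_i(t)|\le(M+\alpha)h\le b|g_i(t)|/2$, so (15) gives $|e^{\mathrm T}L'|>b|L'|$. The $y$-part of a unit vector $u$ orthogonal to $L'$ thus has length at least $b$. Hence $u^{\mathrm T}L''u\ge2\alpha b^2-M>0$, and Lemma 3.1 applies.

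(b) For the upper bound, replace the $f_i$ by their Taylor polynomials on cubes of side $\rho$ comparable to $\varepsilon^{1/s}$. Rescale as in the proof of Theorem 5.2 and apply (a). This gives at most $C\rho^{-n}(\rho^2/\varepsilon)^p=C\rho^{-1}\varepsilon^{-p}$ sets.

For the lower bound let $\Phi(x)=\sum_i2^i\cos x_i$. On a line, terms with a common nonzero frequency cannot cancel, because $2^i>\sum_{l<i}2^l$. So the restriction of $\Phi$ to any line is a nonconstant almost periodic function. Every half-line therefore contains three points such that the value at the middle one exceeds the other two. By periodicity and compactness, there are $\ell,\beta>0$ such that every segment of length $\ell$ contains three such points with an excess greater than $\beta$.

For small $\varepsilon$ and $\rho=C\varepsilon^{1/s}$ with $C$ sufficiently large, the functions

$$f_1(x)=-|x|^2/2,\qquad f_2(x)=(\varepsilon/\beta)\,\Phi(x/\rho)$$

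belong to $\mathcal F^s$. By (2), a set admissible for $f_2$ has diameter at most $\ell\rho$. If it is also admissible for $f_1$, then its volume is at most $C\rho\varepsilon^p$ by (12). □

Equality constraints are covered by including both $f_i$ and $-f_i$. The next example shows that the rotations in (a) cannot be avoided in general.

**Example 7.1.** Let $n=2$ and $f_i(x)=x_i-(x_1-x_2)^2$ for $i=1,2$. Let $\varepsilon=\rho^4$, where $1/\rho\ge4$ is an integer, and consider the squares $[k\rho,(k+1)\rho]^2$ along the diagonal.

Suppose that a box $B$ is admissible for both functions and meets one of these squares in a box with centre $x$ and widths $w_1,w_2$. By symmetry let $w_1\ge w_2$. With $d=x_1-x_2$ and $u=(1+2d,2d)$ we have $|d|\le\rho$ and $f_2(x\pm tu)=f_2(x)-t^2$. By (2), $w_1\le3\sqrt\varepsilon$ or $w_2\le4\rho\sqrt\varepsilon$. In both cases $w_1w_2\le9\varepsilon<\rho^2$.

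Hence $B$ contains none of the squares, and so meets the interiors of at most two. The squares have total area $\rho$. Thus at least $\varepsilon^{-3/4}/18$ axis-parallel boxes are needed, whereas $O(\varepsilon^{-1/2})$ rotated boxes suffice.

## 8. Conclusions

The advantage of quasiconvex over convex lower bound functions does not depend on special structure. For every sufficiently smooth function, uniform accuracy $\varepsilon$ is reached with $O(\varepsilon^{-(n-1)/2})$ boxes, and this order is optimal in the worst case. The saving comes from leaving one locally chosen coordinate undivided. The analysis in Section 4 shows that the stationary points do not destroy it.

We have assumed exact arithmetic and have not optimized the constants, which grow rapidly with $n$. The practical value of the method remains to be tested. The exact exponent for several functions on axis-parallel boxes is also left open.
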